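\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bL}{{\boldsymbol{L}}}
\newcommand{\Alt}{\operatorname{Alt}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for Signal Detection
with Shared Signal and Noise Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the sequential identification of signals among
several data streams, when the signals share one unknown parameter and the
noises share another. Xing, Chaudhuri and Chen showed that an adaptive
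likelihood ratio test controls both familywise error rates and is
asymptotically optimal. Their theorem rests on a growth condition, which they
obtain from two earlier works for exponential families with compact parameter
spaces. We give a short, self-contained proof of both the theorem and the growth
condition. The main point is that one pathwise inequality controls the maximum
likelihood estimator, the estimated set of signals and the supremum over all
alternatives. Markov's inequality then completes the argument, with no martingale
theory, large deviations or covering of the parameter space. The same proof
applies to the unbounded Gaussian model and gives a square-root remainder for
the expected sample size.
\end{abstract}

\begin{IEEEkeywords}
Adaptive likelihood, asymptotic optimality, exponential families,
familywise error rates, sequential multiple testing.
\end{IEEEkeywords}

\section{Introduction}
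A radar that watches many sectors and a receiver that scans many frequency bands
face the same task: to decide, from as few observations as possible, which of
several data streams carry a signal. With one pair of hypotheses per stream,
this task is a sequential multiple testing problem.

Optimality theories are available for \emph{simple} hypotheses
\cite{SF17,LS26,Xing26} and for \emph{composite} ones
\cite{SF19,Hemo,XF23,TFM26}. A common tool in the composite case is the adaptive
likelihood, which evaluates each observation at an estimate computed from the
preceding ones \cite{Wald,RS74,Pavlov}. For recent results on the related
problem of power-one testing, see \cite{ARR,Shekhar}.

Xing, Chaudhuri and Chen \cite{XCC} treated the setting where all signals share a
parameter and all noises share another. Their main result
\cite[Corollary IV.1]{XCC} is that an adaptive likelihood ratio test is
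asymptotically optimal, provided that its two statistics grow at the right linear
rates. In any concrete model, the difficulty lies in that proviso. They verify it
for exponential families with compact parameter spaces by treating two cases.
When the estimated set of signals is correct, they invoke
\cite[Lemma E.1]{SF19}. When it is wrong, they appeal to an analogue of a step in
the proof of \cite[Theorem 2]{Hemo}.

Our contribution is a proof that needs neither result, for the same test and
with no additional assumption. It has two parts.
(i) We show that both statistics are large whenever one explicit random variable,
built from centered sample means, is small. A fourth moment bound on that
variable gives the growth condition. This is the new part of the proof.
(ii) We derive the lower bound, the error control and the upper bound directly,
by summing over the values of the stopping time. These three arguments are
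classical, and we only reduce them to what the theorem needs.

Section~\ref{sec:comparison} compares the proofs and credits the ideas used.
The proofs are in Appendix~\ref{app:proofs}, and two elementary lemmas are
proved in Appendix~\ref{app:lemmas}.

\section{Problem formulation}
We keep the setting of \cite{XCC}. There are $K\geq1$ independent streams. For
$k\in[K]\equiv\{1,\ldots,K\}$, the observations $X_k(1),X_k(2),\ldots$ are i.i.d.\
with density $f_{\theta_k}$ relative to a $\sigma$-finite measure $\nu$. The
parameter space $\Theta$ is the disjoint union of two non-empty sets, $\Theta^0$
for noises and $\Theta^1$ for signals. For
$\btheta=(\theta_1,\ldots,\theta_K)\in\Theta^K$, the set of signals is
$A(\btheta)\equiv\{k:\theta_k\in\Theta^1\}$. The true parameter belongs to the set
$\cS$ of those $\btheta$ for which $k\mapsto\theta_k$ is constant on $A(\btheta)$
and constant on its complement.

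A test $(T,D)$ consists of a stopping time $T\geq1$ for the observations and a set
$D\subseteq[K]$ determined by the observations up to time $T$. It belongs to
$\Delta(\alpha,\beta)$ if, for all $\btheta\in\cS$, we have
$\Pro_\btheta(T<\infty)=1$ and
\[
\Pro_\btheta(D\setminus A(\btheta)\neq\emptyset)\leq\alpha,\quad
\Pro_\btheta(A(\btheta)\setminus D\neq\emptyset)\leq\beta .
\]
These are the familywise error rates of type I and type II. The benchmark is
\[
\cL_\btheta(\alpha,\beta)\equiv
\inf\{\Exp_\btheta[T]:(T,D)\in\Delta(\alpha,\beta)\}.
\]
We write $x\sim y$ for $x/y\to1$, and $x\lesssim y$ for $x\leq(1+o(1))y$. The
levels $\alpha$ and $\beta$ may tend to zero at unrelated rates.

\section{Universal lower bound}
\subsection{Notations and assumptions}
Let $I(\theta,\theta')\equiv\int f_\theta\log(f_\theta/f_{\theta'})\,d\nu$ and
$I(\btheta,\btheta')\equiv\sum_kI(\theta_k,\theta_k')$ be the local and joint
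Kullback--Leibler divergences. As in \cite{XCC}, we assume throughout that
\begin{equation}\label{eq:sep}
\inf_{\theta'\in\Theta^{1-i}}I(\theta,\theta')>0
\quad\text{for all }\theta\in\Theta^i,\ i\in\{0,1\}.
\end{equation}
The decision $A\subseteq[K]$ commits an error of type II under the first of the
following sets, and of type I under the second:
\begin{align*}
\Alt^0(A)&\equiv\{\btheta'\in\cS:A(\btheta')\setminus A\neq\emptyset\},\\
\Alt^1(A)&\equiv\{\btheta'\in\cS:A\setminus A(\btheta')\neq\emptyset\}.
\end{align*}
With the conventions $\inf\emptyset=\infty$ and $x/\infty=0$, put
\begin{align*}
I^i(\btheta)&\equiv
\inf\{I(\btheta,\btheta'):\btheta'\in\Alt^i(A(\btheta))\}\in(0,\infty],\\
N_\btheta(a,b)&\equiv
\max\left\{\frac{\log b}{I^0(\btheta)},\frac{\log a}{I^1(\btheta)}\right\}.
\end{align*}
In asymptotic statements we exclude, as \cite{XCC} does implicitly, the degenerate
case $I^0(\btheta)=I^1(\btheta)=\infty$, where $N_\btheta$ vanishes although
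$T\geq1$. Thus $N_\btheta(a,b)\to\infty$ as $a,b\to\infty$.

\subsection{Universal lower bound}
For $x,y>0$ with $x+y<1$, let
\[
\varphi(x,y)\equiv x\log\frac{x}{1-y}+(1-x)\log\frac{1-x}{y}.
\]

\begin{theorem}[{\cite[Theorem III.1]{XCC}}]\label{thm:LB}
If $\btheta\in\cS$, $\alpha,\beta>0$ and $\alpha+\beta<1/2$, then
\[
\cL_\btheta(\alpha,\beta)\geq
\max\left\{\frac{\varphi(\alpha+\beta,\beta)}{I^0(\btheta)},
\frac{\varphi(\alpha+\beta,\alpha)}{I^1(\btheta)}\right\}.
\]
In particular, $N_\btheta(1/\alpha,1/\beta)\lesssim\cL_\btheta(\alpha,\beta)$ as
$\alpha,\beta\to0$.
\end{theorem}

\section{The test}
\subsection{Notations}
The local and joint likelihoods are
\[
L_k(n;\theta)\equiv\prod_{t=1}^nf_\theta(X_k(t)),\quad
\bL(n;\btheta)\equiv\prod_{k=1}^KL_k(n;\theta_k).
\]
For $n\geq1$, let $\hat\theta_k(n)$ maximize $L_k(n;\cdot)$ over $\Theta$, so that
$\hat\btheta(n)\equiv(\hat\theta_k(n))_{k\in[K]}$ maximizes $\bL(n;\cdot)$ over
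$\Theta^K$. Let $\hat\btheta(0)$ be any fixed point of $\Theta^K$. As in
\cite{XCC}, the definition of the test presupposes that these maximizers exist,
and that they and the suprema below are measurable. Put
\begin{align*}
\hat\bL(n)&\equiv\prod_{t=1}^n\prod_{k=1}^Kf_{\hat\theta_k(t-1)}(X_k(t)),\\
\hat A(n)&\equiv\Big\{k:\sup_{\theta\in\Theta^1}L_k(n;\theta)\geq
\sup_{\theta\in\Theta^0}L_k(n;\theta)\Big\},\\
\bL^i(n)&\equiv\sup\{\bL(n;\btheta'):\btheta'\in\Alt^i(\hat A(n))\},\\
\Lambda^i(n)&\equiv\log\big(\hat\bL(n)/\bL^i(n)\big),\qquad i\in\{0,1\}.
\end{align*}
Here $\sup\emptyset=0$, and $\Lambda^i(n)=\infty$ when $\bL^i(n)=0$.

\subsection{Description}
Given thresholds $a,b>0$, the test of \cite{XCC} is
\begin{align*}
\hat T&\equiv\inf\{n\geq1:\Lambda^0(n)\geq\log b,\ \Lambda^1(n)\geq\log a\},\\
\hat D&\equiv\hat A(\hat T).
\end{align*}

\subsection{Error control and choice of thresholds}
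\begin{theorem}[{cf.\ \cite[Theorem IV.1]{XCC}}]\label{thm:err}
For all $\btheta\in\cS$ and $a,b>0$,
\begin{align*}
\Pro_\btheta(\hat T<\infty,\ \hat D\setminus A(\btheta)\neq\emptyset)&\leq1/a,\\
\Pro_\btheta(\hat T<\infty,\ A(\btheta)\setminus\hat D\neq\emptyset)&\leq1/b.
\end{align*}
\end{theorem}

Hence the choice $a=1/\alpha$, $b=1/\beta$ puts the test in $\Delta(\alpha,\beta)$
whenever it terminates almost surely under each $\btheta\in\cS$. Termination is
immediate if $\Lambda^0(n),\Lambda^1(n)\to\infty$ almost surely, which is the
hypothesis of \cite[Theorem IV.1]{XCC}. It also follows from the next theorem,
under the growth condition.

\subsection{Asymptotic upper bound and asymptotic optimality}
For $\epsilon\in(0,1)$, let
\[
p_\btheta(n,\epsilon)\equiv
\Pro_\btheta\big(\Lambda^i(n)<(1-\epsilon)nI^i(\btheta)\text{ for some }i\big).
\]
The \emph{growth condition} is
\begin{equation}\label{eq:G}
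\sum_{n=1}^\infty p_\btheta(n,\epsilon)<\infty
\quad\text{for all }\btheta\in\cS,\ \epsilon\in(0,1).
\end{equation}

\begin{remark}
Condition (6) of \cite{XCC} asks that
$\Pro_\btheta(\Lambda^i(n)/n-I^i(\btheta)\leq\epsilon)$ be summable for all
$\epsilon>0$, where $-\epsilon$ is evidently intended on the right. With either
sign it implies \eqref{eq:G}. This includes the case $I^i(\btheta)=\infty$, in
which our event for that $i$ is $\{\Lambda^i(n)<\infty\}$.
\end{remark}

\begin{theorem}[{cf.\ \cite[Theorem IV.2]{XCC}}]\label{thm:UB}
Assume \eqref{eq:G} and let $\btheta\in\cS$. Then $\Exp_\btheta[\hat T]<\infty$ for
all $a,b>0$, and $\Exp_\btheta[\hat T]\lesssim N_\btheta(a,b)$ as $a,b\to\infty$.
\end{theorem}

We now turn to the growth condition itself. Consider an exponential family
\begin{equation}\label{eq:fam}
f_\theta(x)=\exp\{\langle\eta(\theta),y(x)\rangle-\psi(\eta(\theta))\},
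\end{equation}
where $\eta$ and $y$ take values in $\mathbb R^d$ and
$\psi(v)\equiv\log\int e^{\langle v,y\rangle}d\nu$. We use only the following
properties: for each $\theta\in\Theta$ there is $C_\theta<\infty$ such that
\begin{equation}\label{eq:E}
\begin{gathered}
\int|y|^8f_\theta\,d\nu<\infty,\\
|\eta(\theta)-\eta(\theta')|\leq C_\theta\sqrt{I(\theta,\theta')}
\quad\text{for all }\theta'\in\Theta.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:compact}, they hold in the \emph{compact case} of
\cite[Remark 5]{XCC}. We understand that case in the usual way: the family is
written in minimal form, and $\eta(\Theta)$ is a compact subset of the interior of
$\{\psi<\infty\}$. For regular families, such as the Gaussian, Bernoulli and
Poisson, the set $\{\psi<\infty\}$ is itself open.

\begin{theorem}\label{thm:growth}
Assume \eqref{eq:fam} and \eqref{eq:E}. For each $\btheta\in\cS$ there is
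$M<\infty$ such that
\begin{equation}\label{eq:tail}
p_\btheta(n,\epsilon)\leq\frac{M}{\epsilon^4n^2}
\quad\text{for all }n\geq1,\ \epsilon\in(0,1).
\end{equation}
In particular, the growth condition \eqref{eq:G} holds.
\end{theorem}

Together, these statements give the main result.

\begin{corollary}[{cf.\ \cite[Corollary IV.1 and Remark 5]{XCC}}]\label{cor:main}
Assume \eqref{eq:G}, which holds under \eqref{eq:fam}--\eqref{eq:E} and so in the
compact case. Choose thresholds such that $(\hat T,\hat D)\in\Delta(\alpha,\beta)$,
$\log a\sim|\log\alpha|$ and $\log b\sim|\log\beta|$; one such choice is
$a=1/\alpha$, $b=1/\beta$. Then, for all $\btheta\in\cS$, as $\alpha,\beta\to0$,
\[
\Exp_\btheta[\hat T]\sim\cL_\btheta(\alpha,\beta)\sim
\max\left\{\frac{|\log\beta|}{I^0(\btheta)},
\frac{|\log\alpha|}{I^1(\btheta)}\right\}.
\]
\end{corollary}

\begin{remark}
The statement in \cite{XCC} has $a,b$ in place of $\log a,\log b$. Its own example
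$a=1/\alpha$, $b=1/\beta$ shows that this is a misprint.
\end{remark}

\begin{remark}\label{rem:rate}
Under \eqref{eq:fam}--\eqref{eq:E}, the bound \eqref{eq:tail} also gives
$\Exp_\btheta[\hat T]\leq N+O(\sqrt N)$ as $N=N_\btheta(a,b)\to\infty$.
\end{remark}

\begin{remark}
None of the proofs uses the form of $\cS$, so it may be replaced by any subset of
$\Theta^K$. Taking $\cS=\Theta^K$ gives the same results for the Intersection
rule, as written in \cite[(4)]{XCC}.
\end{remark}

\subsection{Comparison}\label{sec:comparison}
Three things can make $\Lambda^i(n)$ too small. The adaptive likelihood can fall
behind the true likelihood, the set $\hat A(n)$ can be wrong, or some alternative
can fit the data unusually well. In \cite{XCC}, the first and third are left to
\cite[Lemma E.1]{SF19}, and the second to an argument in \cite{Hemo}. Here all
three are settled by the single inequality \eqref{eq:key}. We evaluate it at the
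maximum likelihood estimator, at parameters that are wrong in one stream, and at
the alternatives. This part of the proof is deterministic. Its only probabilistic
complement is the fact that a centered sample mean has $L^8$ norm $O(n^{-1/2})$.

The ingredients have precedents. Bounding an estimator by comparing its
likelihood with that of the truth is the ``basic inequality'' of M-estimation
\cite{vdG}. The expected loss of the plug-in predictor in exponential families is
analyzed term by term in \cite{GdR}. Summability through fourth moments is
Cantelli's device for the strong law. Separating a statistic into an oracle term
and a learning cost is also standard; \cite{Shekhar} does so for other tests, and
on general alphabets uses a martingale moment inequality and an assumed uniform
law of large numbers.

For Theorems~\ref{thm:LB}, \ref{thm:err} and \ref{thm:UB}, the proofs in
\cite{XCC} quote Wald's identity, an information inequality
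\cite[Lemma 3.2.1]{TNB}, the monotonicity of $\varphi$, Ville's inequality and
\cite[Lemma F.2]{SF19}, and they require a martingale lemma. We use none of these
as a black box, but the gain in this part is economy rather than a new idea. The
lower bound is Wald's \cite{Wald}, proved through a two-valued instance of the
Donsker--Varadhan inequality. The error bound is the change-of-measure
computation of \cite{Wald,Robbins70}. The upper bound is the usual tail-sum
argument.

\section{Examples}
The numerical study in \cite{XCC} uses unit-variance Gaussian data with mean in
$\Theta^0=(-\infty,-\delta]$ or $\Theta^1=[\delta,\infty)$, where $\delta>0$. These
sets are not compact, so \cite[Remark 5]{XCC} does not apply to them. However,
$\eta(\theta)=\theta$ and $I(\theta,\theta')=(\theta-\theta')^2/2$, so \eqref{eq:E}
holds with $C_\theta=\sqrt2$, and Corollary~\ref{cor:main} covers this model.

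The same remark lists the uniform distribution among its examples. The uniform
laws on $[0,\theta]$ do not form an exponential family, and the growth condition
can fail for them. Take $\Theta^0=[1,2]$, $\Theta^1=[3,4]$ and all $\theta_k=2$.
Then $\hat\theta_1(n)=\max\{1,X_1(1),\ldots,X_1(n)\}$. Almost surely
$X_1(n+1)>\hat\theta_1(n)$ for some $n\geq1$, and $\hat\bL$ vanishes from then on.
Since $\hat A(n)=\emptyset$ and $\bL^0(n)>0$ for all $n$, we get
$\Lambda^0(n)=-\infty$ for all large $n$.

\section{Future directions}
Inequality \eqref{eq:key} holds on every sample path. A version of it may
therefore be useful when only some streams are observed at each time, as in
\cite{Hemo,TFM26}. It would also be of interest to find the exact second-order
term in Remark~\ref{rem:rate}; see \cite{LS26} for a second-order theory in
related problems.

\appendices

\section{Proofs}\label{app:proofs}
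Fix $\btheta\in\cS$ and write $A=A(\btheta)$. For $\btheta'\in\Theta^K$, let
\[
\xi(t;\btheta')\equiv\sum_{k=1}^K
\log\frac{f_{\theta_k}(X_k(t))}{f_{\theta'_k}(X_k(t))},\quad
\lambda(n;\btheta')\equiv\sum_{t=1}^n\xi(t;\btheta').
\]
Thus $\lambda(n;\btheta')=\log(\bL(n;\btheta)/\bL(n;\btheta'))$ and
$\Exp_\btheta[\xi(t;\btheta')]=I(\btheta,\btheta')$.

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Let $(T,D)\in\Delta(\alpha,\beta)$ and $\btheta'\in\Alt^0(A)$. We may assume that
$\Exp_\btheta[T]$ and $I(\btheta,\btheta')$ are finite. Put $\gamma=\alpha+\beta$ and
\[
w\equiv\begin{cases}
(1-\gamma)/\beta&\text{if }D=A,\\
\gamma/(1-\beta)&\text{if }D\neq A.
\end{cases}
\]
The first value is the larger one. Since $\Pro_\btheta(D=A)\geq1-\gamma$ and
$\Pro_{\btheta'}(D=A)\leq\beta$, we have
$\Exp_\btheta[\log w]\geq\varphi(\gamma,\beta)$ and $\Exp_{\btheta'}[w]\leq1$. Hence
\[
\Exp_\btheta\big[we^{-\lambda(T;\btheta')}\big]
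\leq\sum_{n\geq1}\int_{\{T=n\}}w\,\bL(n;\btheta')\,d\nu^{Kn}\leq1 .
\]
The variable $\xi(t;\btheta')$ is integrable and independent of $\{T\geq t\}$, so
Fubini's theorem gives
\begin{align*}
\Exp_\btheta[\lambda(T;\btheta')]
&=\sum_{t\geq1}\Pro_\btheta(T\geq t)\,I(\btheta,\btheta')\\
&=\Exp_\btheta[T]\,I(\btheta,\btheta').
\end{align*}
Taking expectations in $\log x\leq x-1$ with $x=we^{-\lambda(T;\btheta')}$ now yields
\[
\varphi(\gamma,\beta)\leq\Exp_\btheta[T]\,I(\btheta,\btheta').
\]
The infimum over $\btheta'$ gives the first term of the bound. For the second,
use $\Alt^1(A)$ and replace $\beta$ by $\alpha$, keeping $\gamma$. The asymptotic
statement follows from $\varphi(x,y)\geq(1-x)|\log y|-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
If $\hat T=n$ and $\hat D\setminus A\neq\emptyset$, then
$\btheta\in\Alt^1(\hat A(n))$, so $\bL(n;\btheta)\leq\bL^1(n)\leq\hat\bL(n)/a$.
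Therefore, for every $m\geq1$,
\begin{align*}
&a\,\Pro_\btheta(\hat T\leq m,\ \hat D\setminus A\neq\emptyset)
\leq\sum_{n=1}^m\int_{\{\hat T=n\}}\hat\bL(n)\,d\nu^{Kn}\\
&\qquad=\int_{\{\hat T\leq m\}}\hat\bL(m)\,d\nu^{Km}\leq1 .
\end{align*}
The last two steps hold because integrating $\hat\bL(t)$ over the observations at
time $t$ gives $\hat\bL(t-1)$, with $\hat\bL(0)=1$. Let $m\to\infty$. For type II,
use $\Alt^0$, $\bL^0$ and $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Since $\hat T$ is nondecreasing in $a$ and $b$, we may take $a,b\geq1$. Put
$N=N_\btheta(a,b)$ and let $\epsilon\in(0,1)$. For $n\geq1$, the event
$\{\hat T>n\}$ forces $\Lambda^0(n)<\log b$ or $\Lambda^1(n)<\log a$. Thus
\begin{equation}\label{eq:Ttail}
\Pro_\btheta(\hat T>n)\leq p_\btheta(n,\epsilon)
\quad\text{whenever }(1-\epsilon)n\geq N,
\end{equation}
and so
\[
\Exp_\btheta[\hat T]=\sum_{n\geq0}\Pro_\btheta(\hat T>n)
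\leq\frac{N}{1-\epsilon}+1+\sum_{n\geq1}p_\btheta(n,\epsilon).
\]
The last sum is finite and does not depend on $a,b$. Divide by $N$, let
$a,b\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $Z(t)\in\mathbb R^{dK}$ stack the $K$ centered vectors
$y(X_k(t))-\Exp_\btheta[y(X_k(t))]$, and let $u(\btheta')$ stack the vectors
$\eta(\theta_k)-\eta(\theta'_k)$. With $C\equiv\max_kC_{\theta_k}$, put
\[
r(\btheta')\equiv\sqrt{I(\btheta,\btheta')},\qquad
W(n)\equiv\frac Cn\Big|\sum_{t=1}^nZ(t)\Big| .
\]
By \eqref{eq:fam}, $\xi(t;\btheta')-\langle u(\btheta'),Z(t)\rangle$ does not depend
on the data, so it equals its mean:
\begin{equation}\label{eq:affine}
\xi(t;\btheta')=r(\btheta')^2+\langle u(\btheta'),Z(t)\rangle .
\end{equation}
By \eqref{eq:E}, $|u(\btheta')|\leq Cr(\btheta')$. Averaging \eqref{eq:affine} over
$t\leq n$ and applying the Cauchy--Schwarz inequality gives
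\begin{equation}\label{eq:key}
\frac1n\lambda(n;\btheta')\geq r(\btheta')\big(r(\btheta')-W(n)\big).
\end{equation}
Both \eqref{eq:affine} and \eqref{eq:key} hold on every sample path for all
$\btheta'\in\Theta^K$, so $\btheta'$ may depend on the data.

\emph{The estimator.}
At $\btheta'=\hat\btheta(n)$, the left side of \eqref{eq:key} is at most zero. Hence
$r(\hat\btheta(n))\leq W(n)$. This also holds for $n=0$ if we define $W(0)$ as the
finite constant $r(\hat\btheta(0))$. By \eqref{eq:affine},
\begin{equation}\label{eq:regret}
\log\frac{\bL(n;\btheta)}{\hat\bL(n)}
=\sum_{t=1}^n\xi(t;\hat\btheta(t-1))\leq R(n),
\end{equation}
where
\[
R(n)\equiv\sum_{t=1}^nW(t-1)\big(W(t-1)+C|Z(t)|\big).
\]

\emph{The wrong parameters.}
Call $\btheta'\in\Theta^K$ wrong if $A(\btheta')\neq A$. By \eqref{eq:sep}, there is
$\rho>0$ such that $r(\btheta')\geq\rho$ for all wrong $\btheta'$. Put
\[
U(n)\equiv\frac{W(n)}{\rho}+\frac{R(n)}{n\rho^2},
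\]
and suppose that $U(n)\leq\epsilon<1$.

Then $W(n)\leq\epsilon\rho$, and \eqref{eq:key} gives
$\lambda(n;\btheta')\geq(1-\epsilon)n\rho^2>0$ for all wrong $\btheta'$. Apply this to
the wrong parameters that differ from $\btheta$ only in stream $k$. It shows that
$L_k(n;\theta_k)$ strictly exceeds the supremum of $L_k(n;\cdot)$ over whichever of
$\Theta^0,\Theta^1$ does not contain $\theta_k$. As $k$ is arbitrary, $\hat A(n)=A$.

Moreover, for any wrong $\btheta'$, with $r=r(\btheta')\geq\rho$, inequalities
\eqref{eq:key} and \eqref{eq:regret} give
\begin{align*}
\frac1n\log\frac{\hat\bL(n)}{\bL(n;\btheta')}
&\geq r^2-rW(n)-\frac{R(n)}n\\
&\geq r^2(1-U(n))\geq(1-\epsilon)I(\btheta,\btheta').
\end{align*}
Every element of $\Alt^i(\hat A(n))=\Alt^i(A)$ is wrong. Taking the infimum over
this set gives $\Lambda^i(n)\geq(1-\epsilon)nI^i(\btheta)$ for $i=0,1$, both sides
being infinite if the set is empty. We have shown that
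\[
p_\btheta(n,\epsilon)\leq\Pro_\btheta(U(n)>\epsilon).
\]

\emph{The moment bound.}
Let $\|\cdot\|_q$ be the norm of $L^q(\Pro_\btheta)$. Lemma~\ref{lem:moment}, applied
to each coordinate of $Z$, gives $\|W(t-1)\|_8=O(t^{-1/2})$ for $t\geq1$. The
triangle inequality and $\|VV'\|_4\leq\|V\|_8\|V'\|_8$ then give
\[
\|R(n)\|_4\leq\sum_{t=1}^nO(t^{-1/2})=O(\sqrt n).
\]
Hence $\|U(n)\|_4=O(n^{-1/2})$, that is, $\Exp_\btheta[U(n)^4]\leq M/n^2$ for some
$M<\infty$. Markov's inequality gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The test terminates almost surely by Theorem~\ref{thm:UB}, so
Theorem~\ref{thm:err} shows that $a=1/\alpha$, $b=1/\beta$ is a valid choice. For any
valid choice, Theorems~\ref{thm:LB} and \ref{thm:UB} give
\begin{align*}
N_\btheta(1/\alpha,1/\beta)&\lesssim\cL_\btheta(\alpha,\beta)
\leq\Exp_\btheta[\hat T]\\
&\lesssim N_\btheta(a,b)\sim N_\btheta(1/\alpha,1/\beta).\qedhere
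\end{align*}
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:rate}]
For $n>N\geq1$, take $\epsilon=1-N/n$ in \eqref{eq:Ttail} and \eqref{eq:tail}:
\[
\Pro_\btheta(\hat T>n)\leq\frac{Mn^2}{(n-N)^4}
\leq\frac{2MN^2}{(n-N)^4}+\frac{2M}{(n-N)^2}.
\]
The sum over $n>N+\sqrt N$ is $O(\sqrt N)$. The remaining $n\geq0$ contribute at
most $N+\sqrt N+1$ to $\Exp_\btheta[\hat T]$.
\end{proof}

\section{Supporting lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:compact}
In the compact case, \eqref{eq:E} holds.
\end{lemma}
\begin{proof}
Since $\eta(\theta)$ is interior to $\{\psi<\infty\}$, the moment generating function
of $y$ under $f_\theta$ is finite near zero, so all moments of $y$ are finite. The
interior of $\{\psi<\infty\}$ is convex, so it contains the compact convex hull $H$
of $\eta(\Theta)$. On $H$, the Hessian of $\psi$ is the covariance matrix of $y$. It
is continuous, and positive definite by minimality, so its eigenvalues are at
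least some $c>0$. With $v=\eta(\theta)$ and $v'=\eta(\theta')$, Taylor's formula gives
\begin{align*}
I(\theta,\theta')&=\psi(v')-\psi(v)-\langle\nabla\psi(v),v'-v\rangle\\
&\geq\frac c2\,|v'-v|^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:moment}
If $\zeta_1,\zeta_2,\ldots$ are i.i.d.\ real random variables with mean zero and
finite eighth moment, then $\|\zeta_1+\cdots+\zeta_n\|_8\leq4\sqrt n\,\|\zeta_1\|_8$.
\end{lemma}
\begin{proof}
Expand the eighth power. A product in which some index occurs exactly once has
mean zero. Every other product involves at most four distinct indices, so there
are at most $4^8n^4$ of them. By H\"older's inequality, each has mean at most
$\Exp[\zeta_1^8]$.
\end{proof}

\end{document}
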